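\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\fc}{{\triangledown}}
\newcommand{\ns}{{\triangleright}}
\newcommand{\ifc}{{\vartriangle}}
\newcommand{\ins}{{\triangleleft}}
\newcommand{\cnt}[2]{\#\langle #1\rangle #2}
\newcommand{\Sig}{\mathcal S}
\newcommand{\Log}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Cl}{\mathcal C}
\newcommand{\wt}{\mathrm{wt}}

\title{A Tree Logic with Comparisons along Paths:\\ A Decidability Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'arcenas, Genev\`es, Laya\"ida and Schmitt gave an exponential-time satisfiability test for a two-way fixpoint logic of finite trees in which the number of nodes reached along a path is compared with a constant. We allow such numbers to be compared with each other, through linear inequalities and congruences. Counted formulas have no free fixpoint variables. Comparisons that are not nested may use arbitrary regular paths. A comparison nested under a fixpoint or under another comparison takes its paths from one of finitely many prescribed finite sets. For every fixed choice of these sets, we show that satisfiability over finite trees is either NEXPTIME-complete or undecidable, and we give a decidable criterion that separates the two cases. Without nesting, deterministic exponential time suffices when at most one inequality has coefficients of both signs. Two such inequalities already give NEXPTIME-hardness.
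\end{abstract}

\section{Introduction}

Schemas and queries for XML often constrain how many nodes of some kind occur in a part of a document. The simplest constraints compare a count with a constant, as in
\begin{verbatim}
  /book[count(descendant::figure) <= 300]
\end{verbatim}
Such a property is regular, and the difficulty is to reason about it without expanding the constant. B\'arcenas, Genev\`es, Laya\"ida and Schmitt \cite{BGLS10} introduced a tree logic for this purpose. It counts along recursive paths that move both forward and backward, and their main theorem is that it is decidable in exponential time. In that theorem, counts are compared with constants only, and no counting occurs under a fixpoint or under another count.

Many natural requirements violate both restrictions. Consider the following one, where the content of a section excludes that of its subsections.
\begin{quote}
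Every section contains as many figures as captions, at whatever depth they occur, and in most sections the paragraphs outnumber the tables.
\end{quote}
This property is not regular. It compares deep counts at unboundedly many nodes, and then counts the nodes at which a comparison succeeds. Unrestricted comparisons are undecidable \cite{KR03,DL06}. Two classical restrictions restore decidability: counting only the children of a node \cite{SSM03,SSMH04}, and counting only over the whole tree \cite{KR03}. Our example uses regions of neither kind.

We determine exactly which regular paths can be used in nested comparisons. The answer depends on how the sets counted from different nodes lie in the tree. There are two obstacles. Many substantially different sets may have a large common part, which lets formulas multiply. Or the sets may relay a large number along a long branch, which lets formulas simulate counters. When neither obstacle occurs, every tree can be rearranged so that the comparisons apply to a hierarchy of connected regions of bounded depth, and satisfiability is NEXPTIME-complete.

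\paragraph{Contribution and Outline}
Section~\ref{sec:logic} defines the logic and states the results. Theorem~\ref{thm:main} is the dichotomy, with its decidable criterion. Theorem~\ref{thm:exp} extends the exponential-time result of \cite{BGLS10} to formulas without nested counting that contain one inequality between counts. Section~\ref{sec:algo} gives the algorithm and its complexity, and Section~\ref{sec:undec} shows that all remaining cases are undecidable. Section~\ref{sec:xml} applies the criterion to XPath and to schemas. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Counting Tree Logic}\label{sec:logic}

\subsection{Trees}

Documents are represented by finite binary trees. A node may have a $\fc$-successor, its first child, and a $\ns$-successor, its next sibling. The converse modalities are $\ifc$ and $\ins$. Each node carries a set of propositions; the convention of one label per node can be imposed by a formula. The words \emph{edge}, \emph{branch}, \emph{above} and \emph{below} refer to the binary tree, and $T_v$ is the binary subtree of $T$ rooted at $v$.

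\subsection{Trails}

A \emph{trail} is a regular expression over modalities $m$ and tests:
\[
\alpha ::= m \mid \theta? \mid \alpha,\alpha \mid (\alpha|\alpha) \mid \alpha^\star .
\]
Here $\theta$ is a closed formula without counting. We write $\alpha(x)$ for the set of nodes reached from $x$ along $\alpha$. No cycle-freeness is required, either of trails or of formulas.

\subsection{Syntax and Semantics of Logical Formulas}

Formulas $\phi$, constraints $C$ and terms $t$ are given by
\begin{align*}
\phi &::= \top \mid p \mid X \mid \neg\phi \mid \phi\vee\phi \mid \langle m\rangle\phi \mid \mu X.\phi \mid C,\\
C &::= t>k \mid t\equiv k \pmod \ell,\\
t &::= a_1\cnt{\alpha_1}{\phi_1}+\dots+a_r\cnt{\alpha_r}{\phi_r}.
\end{align*}
The integers $a_i$, $k$ and $\ell\geq 1$ are written in binary. A variable occurs under an even number of negations within its binder. The \emph{arguments} $\phi_i$ of a constraint are closed formulas.

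At a node $x$, the value of $\cnt{\alpha}{\phi}$ is the number of nodes of $\alpha(x)$ that satisfy $\phi$. The other operators have their usual meaning. A closed formula is \emph{satisfiable} if it holds at some node of some finite tree. An inequality is \emph{mixed} if it has both a positive and a negative coefficient.

\subsection{Restriction over Formulas}

An occurrence of a constraint is \emph{nested} if it lies under a fixpoint or inside another constraint, and \emph{outer} otherwise. A \emph{scope} is a finite nonempty set of trails, and a \emph{signature} $\Sig$ is a finite set of scopes. The logic $\Log(\Sig)$ consists of the closed formulas in which each nested constraint takes all its trails from a single scope of $\Sig$. Outer constraints and the depth of nesting are unrestricted.

The logic of the main theorem of \cite{BGLS10} is contained in $\Log(\emptyset)$, and it has no mixed inequalities.

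\subsection{Global Counting Formulas and Nominals}

The trail $U=(\ifc|\ins)^\star,(\fc|\ns)^\star$ reaches every node. Hence every $\Log(\Sig)$ can compare total numbers of nodes in outer constraints. Fixpoints express that a closed formula holds everywhere, and that a proposition is a \emph{nominal}, true at exactly one node.

Trails are definable in monadic second-order logic (MSO), and MSO formulas translate effectively into tree automata \cite{TW68}. A run can be recorded in fresh propositions. For the purposes of satisfiability, any MSO condition can therefore be imposed by a conjunct without counting.

\subsection{Tame Signatures}

Fix $\Sig$. Let $I=\{(\sigma,\alpha):\alpha\in\sigma\in\Sig\}$ and $\iota=\max(1,|I|)$. In a tree $T$, a \emph{slot} located at a node $y$ is a pair $(y,i)$ with \emph{index} $i\in I$. A \emph{source} located at $x$ is a pair $(x,\sigma)$ with $\sigma\in\Sig$. Its \emph{view} is the set of slots
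\[
V(x,\sigma)=\{(y,(\sigma,\alpha)) : \alpha\in\sigma,\ y\in\alpha(x)\}.
\]
The \emph{distance} between two sets of slots is the size of their symmetric difference. The \emph{hull} of a nonempty set of slots is the least connected set of nodes that contains their locations. The highest node of a hull is its \emph{top}.

A \emph{$c$-sketch} of $T$ is a family $\F$ of nonempty sets of slots such that:
\begin{itemize}
\item[(S1)] each node lies in the hulls of at most $c$ members;
\item[(S2)] each view is within distance $c$ of a member or of $\emptyset$;
\item[(S3)] each member is within distance $c$ of a view.
\end{itemize}

For $\G\subseteq\F$, the undirected multigraph $G(\G)$ consists of $T$, a new vertex for each $F\in\G$, and, for each slot of $F$, an edge from $F$ to the location of that slot. For $k\geq2$, a \emph{$k$-corridor} of $\F$ consists of:
\begin{itemize}
\item nodes $v_1,\dots,v_k$, called \emph{gates}, each strictly below the previous one;
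\item a subfamily $\G\subseteq\F$ in which no hull contains two gates;
\item $k$ edge-disjoint paths of $G(\G)$, each leading from a node outside $T_{v_1}$ to a node of $T_{v_k}$.
\end{itemize}
A $k$-corridor yields a $k'$-corridor whenever $2\leq k'\leq k$.

The signature $\Sig$ is \emph{tame} if there is $c\geq2$ such that every tree has a $c$-sketch with no $c$-corridor.

\begin{theorem}\label{thm:main}
Let $\Sig$ be a fixed signature.
\begin{enumerate}
\item If $\Sig$ is tame, satisfiability of $\Log(\Sig)$ is NEXPTIME-complete.
\item If $\Sig$ is not tame, satisfiability of $\Log(\Sig)$ is undecidable.
\end{enumerate}
Moreover, it is decidable whether a given signature is tame.
\end{theorem}

\begin{theorem}\label{thm:exp}
For formulas of $\Log(\emptyset)$ with at most one occurrence of a mixed inequality, satisfiability is in EXPTIME. With two occurrences it is NEXPTIME-complete.
\end{theorem}

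\section{Satisfiability Algorithm}\label{sec:algo}

In this section $\Sig$ is tame with constant $c$, and $\phi\in\Log(\Sig)$ has length $n$. An object is called \emph{fixed} if it depends only on $\Sig$ and $c$.

\subsection{Overview}

The algorithm has three stages. The first replaces $\phi$ by a tree automaton, together with arithmetic conditions on the whole tree and on the members of a sketch. The hulls of these members may overlap in long chains, so the conditions cannot be checked one region at a time. The second stage therefore moves to a rearranged tree, called a layout, in which each condition concerns one connected piece. The third stage searches for a layout by means of Presburger arithmetic. The main work is in the completeness proof, which constructs a layout from the absence of corridors.

\subsection{Preliminaries}

\paragraph{Marked families}
A family satisfying (S1) can be coloured with $c$ colours so that members with intersecting hulls have different colours. To do so, colour greedily by increasing depth of the top: an earlier hull that meets the current one contains its top. For each colour, propositions mark the hulls, their tops and the slots of the members. A member is then identified by its top and its colour. Being a marked $c$-sketch is a fixed MSO condition.

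\paragraph{Annotations}
Let $b$ assign a truth value to each outer occurrence of a constraint. We introduce a proposition $p_C$ for each nested constraint $C$, and a proposition $q_\psi$ for each argument $\psi$ of any constraint. Let $\psi^\flat$ be $\psi$ with its maximal constraints replaced by their propositions. Let $\phi_b$ be obtained from $\phi$ by replacing outer constraints according to $b$, and then the remaining maximal constraints by their propositions.

For each nested $C$, choose a scope $\sigma_C\in\Sig$ containing its trails. The \emph{weight} $\wt_C$ of the slot $(y,(\sigma_C,\alpha))$ is the sum of the coefficients of those summands $\cnt{\alpha}{\psi}$ of $C$ for which $q_\psi$ holds at $y$. Other slots have weight $0$, and weights extend additively to sets.

We need only a bounded \emph{summary} of the weight of a member. If $C$ is a congruence, the summary of an integer is its residue. If $C$ is an inequality with coefficients $a_i$ and threshold $k$, it is the nearest integer in $[-L,L]$, where $L=c\sum_i|a_i|+|k|+1$. After the weights of at most $c$ slots are added or subtracted, an integer and its summary give the same answer to the test of $C$.

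An \emph{annotation} for $b$ is a labelling that satisfies the following conditions.
\begin{itemize}
\item[(A1)] A nominal $o$ marks a node satisfying $\phi_b$, and $q_\psi\leftrightarrow\psi^\flat$ holds everywhere. For each summand $\cnt{\alpha}{\psi}$ of an outer occurrence, a separate proposition marks the $q_\psi$-nodes reached from $o$ along $\rho,\alpha$. Here $\rho$ is the sequence of modalities above that occurrence in $\phi$.
\item[(A2)] A $c$-sketch is marked. For each nested $C$, each member $F$ announces a possible summary $z_C(F)$. It is written in binary on every node of the hull, with separate bits for each colour. We put $z_C(\emptyset)=0$.
\item[(A3)] For each nested $C$ and node $x$, let $V=V(x,\sigma_C)$. Let $F=\emptyset$ if $|V|\leq c$, and otherwise let $F$ be the first member within distance $c$ of $V$, in the document order of tops and then by colour. Then $p_C$ holds at $x$ exactly when
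\[ z_C(F)+\wt_C(V\setminus F)-\wt_C(F\setminus V) \]
passes the test of $C$.
\end{itemize}
The annotation is \emph{correct} if it also satisfies two arithmetic conditions.
\begin{itemize}
\item[(N1)] Each $z_C(F)$ is the summary of $\wt_C(F)$.
\item[(N2)] Each outer occurrence, evaluated on the sizes of the sets marked in (A1), has the truth value given by $b$.
\end{itemize}

\begin{lemma}\label{lem:annot}
In a correctly annotated tree, $\phi$ holds at $o$. Conversely, if $\phi$ holds at a node of $T$, every $c$-sketch of $T$ extends to a correct annotation for some $b$.
\end{lemma}

\begin{proof}
Given (N1), condition (A3) says that $p_C$ holds at $x$ exactly when $\wt_C(V(x,\sigma_C))$ passes the test of $C$. By induction on nesting, $p_C$ and $q_\psi$ denote the same sets as $C$ and $\psi$. Modalities are deterministic, so an outer occurrence matters only at the node reached from $o$ along $\rho$. If that node exists, (N2) says that $b$ gives the true value there. Otherwise the value is irrelevant. Hence $\phi$ and $\phi_b$ agree at $o$. For the converse, give every proposition its intended meaning and define $b$ by (N2).
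\end{proof}

\begin{lemma}\label{lem:aut}
A nondeterministic tree automaton $\mathcal A_b$ for (A1)--(A3) can be built in time $2^{n^{O(1)}}$.
\end{lemma}

\begin{proof}
There are polynomially many propositions. Following converse trails back to $o$, as in \cite{BGLS10}, we express (A1) by a formula without counting that has polynomially many distinct subformulas. Vardi's construction \cite{Var98} translates a two-way $\mu$-calculus formula into a nondeterministic automaton in time exponential in a polynomial of that number. It applies to finite trees by padding.

Condition (A2) consists of one fixed MSO condition, one more for each bit, and a local range check. In (A3), the top of $F$ and the locations of the at most $c$ exceptional slots, listed in a definable order, are fixed MSO-definable partial functions of $x$. Add propositions at $x$ that record the colour of $F$, the index and sign of each exceptional slot, and copies of the relevant bits at those nodes. The correctness of each such proposition is an instance of one of finitely many fixed MSO conditions. Then (A3) is a test on the label of $x$. The product of polynomially many fixed automata has exponential size.
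\end{proof}

\paragraph{Layouts}
Let $T[\F]$ be obtained from $T$ by attaching, for each $F\in\F$ and each slot of $F$, a new leaf to the location of the slot. These leaves are the \emph{tokens} of $F$. Identifying the tokens of each member turns $T[\F]$ into $G(\F)$.

A \emph{$(w,d)$-layout} of $\F$ consists of a tree $D$, a map $\pi$ from the vertices of $T[\F]$ to those of $D$, a \emph{rank} in $\{1,\dots,d+1\}$ for each edge of $D$, and a \emph{level} in $\{1,\dots,d\}$ for each member. An edge of $T[\F]$ \emph{crosses} an edge $f$ of $D$ if its ends are mapped to different sides of $f$. The \emph{$j$-pieces} are the components of $D$ left by deleting all edges of rank at most $j$. We require:
\begin{itemize}
\item[(L1)] Each vertex of $D$ has degree at most $w$ and at most $w$ preimages. Each edge of $D$ is crossed by at most $w$ edges.
\item[(L2)] The tokens of a member of level $j$ are mapped into a single $j$-piece. Members of level $j$ mapped into the same $j$-piece have intersecting hulls.
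\end{itemize}

For fixed $w$ and $d$, a layout of a marked family is coded by a tree over a fixed alphabet. Root $D$ and order its successors. Draw each edge of $T[\F]$ as a \emph{wire} along the path between the images of its ends, and number the wires on each edge of $D$. The letter at a vertex of $D$ records:
\begin{itemize}
\item the nodes placed there, with the propositions that mark the family;
\item the tokens placed there, with their index, colour and level;
\item how the incident wires connect to each other and to these nodes and tokens, including the modality of each tree edge;
\item the rank of the edge above, taken to be $0$ at the root.
\end{itemize}
Following a wire is expressible in MSO. So is the statement that the wires form $T[\F]$ for a binary tree $T$ with a marked family $\F$, and that (L2) holds. The codes therefore form a fixed regular language.

From $\mathcal A_b$ we build an automaton $\mathcal B_b$ on codes. It guesses a transition of $\mathcal A_b$ for each node, consistent with its marking, and a state for each wire that represents an edge of $T$. Along each token wire it copies the full label of the node. It checks agreement at every connection, and acceptance at the root of $T$. Each letter involves boundedly many guesses, so $\mathcal B_b$ has size $2^{n^{O(1)}}$. We let each state remember the rank of the edge above it.

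The \emph{count vector} of a piece records how often each transition of $\mathcal B_b$ is used in it. Condition (N2) is a condition $\Theta_0$ on the count vector of the only $0$-piece, which is $D$. For $1\leq j\leq d$, let $\Theta_j$ say the following for every colour $\gamma$, nested constraint $C$ and possible summary $z$:
\begin{quote}
if a token of level $j$ and colour $\gamma$ announces $z$ for $C$, then the total $C$-weight of the tokens of level $j$ and colour $\gamma$ has summary $z$.
\end{quote}
By (L2), such tokens in a $j$-piece are exactly the tokens of one member, if there are any. So (N1) holds if and only if every $j$-piece satisfies $\Theta_j$, for $1\leq j\leq d$. Each $\Theta_j$ is an existential Presburger formula of size $2^{n^{O(1)}}$.

\subsection{The Algorithm}

Let $d$ and $w=w_d$ be the fixed constants of Lemmas~\ref{lem:depth} and~\ref{lem:layout} below.
\begin{enumerate}
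\item Guess $b$ and build $\mathcal A_b$.
\item Build $\mathcal B_b$ and $\Theta_0,\dots,\Theta_d$ for $(w,d)$-layouts.
\item Accept if $\mathcal B_b$ has an accepting run in which every $j$-piece satisfies $\Theta_j$, for $0\leq j\leq d$.
\end{enumerate}

\subsection{Termination}

Only the last step needs an argument. For a set $P$ of vectors, let $P^*$ be the set of finite sums of its elements. We use two known results.
\begin{itemize}
\item Satisfiability of existential Presburger arithmetic with the operator $^*$ is in NP for every fixed nesting depth of stars \cite{HZ19}.
\item A finite multiset of context-free productions is the multiset used in some complete derivation from $q$ if and only if it is \emph{balanced} and \emph{connected} \cite{Esp97,VSS05}. Balance means that each nonterminal is expanded as often as it is produced, counting the initial $q$. Connectedness means that each expanded nonterminal is reachable from $q$ through productions of the multiset.
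\end{itemize}

\begin{lemma}\label{lem:empty}
For fixed $w$ and $d$, the test in step 3 is in NP in the size of $\mathcal B_b,\Theta_0,\dots,\Theta_d$.
\end{lemma}

\begin{proof}
Read the automaton top-down. For a state $q$ of rank at most $j$, consider the partial runs from $q$ in which, below the top, exactly the states of rank at most $j$ are left unexpanded. Let $P_{j,q}$ be the set of count vectors of those in which every $i$-piece satisfies $\Theta_i$, for $j\leq i\leq d$. Then $P_{d+1,q}$ consists of the unit vectors of the transitions from $q$.

Let $j\leq d$, and let $R$ be the set of states of rank $j+1$. We claim that $u\in P_{j,q}$ if and only if $\Theta_j(u)$ holds and
\[
u=u_q+\sum_{s\in R}u_s,\qquad u_q\in P_{j+1,q},\qquad u_s\in P_{j+1,s}^*,
\]
subject to two conditions. First, each $s\in R$ is expanded in $u$ as often as it is produced. Second, each $s\in R$ with $u_s\neq0$ is reachable from $q$ in the graph that has an arc $s'\to s''$ whenever a transition counted in $u_{s'}$ produces $s''$.

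Indeed, in a $(j+1)$-piece, a state of $R$ occurs only at the top or as an unexpanded state. Regard each such piece as a production with nonterminals in $R\cup\{q\}$. A $j$-piece is a complete derivation, and our two conditions are balance and connectedness.

Reachability is expressed with existentially quantified distances. Each step from $j+1$ to $j$ thus multiplies the size of the formula by a polynomial and adds one level of stars. It remains to test whether $P_{0,q}\neq\emptyset$ for an initial state $q$.
\end{proof}

\subsection{Soundness}

\begin{theorem}[Soundness]
If the algorithm accepts, $\phi$ is satisfiable.
\end{theorem}

\begin{proof}
The accepted code describes a tree $T$ and an accepting run of $\mathcal A_b$ on it, so $T$ is annotated. The conditions $\Theta_j$ give (N1) and (N2). Lemma~\ref{lem:annot} applies.
\end{proof}

\subsection{Completeness}

Let $\G$ be a family satisfying (S1). Two members are \emph{tied} in $\G$ if they are equal or joined by $c$ edge-disjoint paths of $G(\G)$. By Menger's theorem this is an equivalence relation. For a class $\Cl$, let $r(\Cl)$ be the lowest node whose subtree contains all slots of all its members. Let $\Cl^-$ consist of the members of $\Cl$ whose hulls avoid $r(\Cl)$.

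A \emph{descent} of length $M$ from $\G$ is a sequence $\G=\F_0,\Cl_1,\F_1,\dots,\Cl_M,\F_M$, where $\Cl_j$ is a class of $\F_{j-1}$ and $\F_j=\Cl_j^-$. Ties are recomputed at each step, in the graph of the current family.

\begin{lemma}\label{lem:depth}
There is $d$, depending only on $c$, such that every descent from a $c$-sketch with no $c$-corridor has length at most $d$.
\end{lemma}

\begin{proof}
Put $r_j=r(\Cl_j)$. Each hull of $\F_j$ lies in the subtree of one successor of $r_j$. So the edges from $r_j$ to its successors are bridges of $G(\F_j)$. Since $c\geq2$, a class of $\F_j$ lies in one of these subtrees. Hence $r_{j+1}$ is strictly below $r_j$.

We first show:
\begin{quote}
$(*)$ If $a+1<j_0<\dots<j_c\leq M$, then some hull of $\F_a$ contains two of the nodes $r_{j_0},\dots,r_{j_c}$.
\end{quote}
Suppose not. As $r_{j_0}$ is strictly below $r_{a+1}$, some $F\in\Cl_{a+1}$ has a slot outside $T_{r_{j_0}}$. It has no slot in $T_{r_{j_1}}$, for its hull would then contain $r_{j_0}$ and $r_{j_1}$. Take $F'\in\Cl_{j_c}\subseteq\Cl_{a+1}$. All its slots lie in $T_{r_{j_c}}$. There are $c$ edge-disjoint paths from $F$ to $F'$ in $G(\F_a)$. Without their first and last edges, they form a $c$-corridor with gates $r_{j_1},\dots,r_{j_c}$. This contradiction proves $(*)$.

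Define $\ell_0=0$ and $\ell_{t+1}=2+c(\ell_t+1)$. We prove by induction on $t$ that, if $a\geq1$ and $a+\ell_t\leq M$, some $r_j$ with $a\leq j\leq a+\ell_t$ lies in at least $t$ hulls of $\F_a$. The case $t=0$ is trivial. For $t+1$, apply $(*)$ to $j_i=a+2+i(\ell_t+1)$. Some hull $H$ of $\F_a$ contains the whole path from $r_{j_i}$ to $r_{j_{i+1}}$, for some $i<c$. By induction, some $r_j$ on this path lies in $t$ hulls of $\F_{j_i}\subseteq\F_a$. These hulls avoid $r_{j_i}$, so they differ from $H$. This completes the induction.

By (S1), no node lies in $c+1$ hulls. Hence $M\leq\ell_{c+1}$, and we take $d=\ell_{c+1}$.
\end{proof}

\begin{lemma}\label{lem:layout}
Let $w_0=3$ and $w_{e+1}=(1+c(c+1)+c\iota)\,w_e$. If $\G$ satisfies (S1) and all descents from $\G$ have length at most $e$, then $\G$ has a $(w_e,e)$-layout.
\end{lemma}

\begin{proof}
For the empty family, take $D=T$ with all ranks $1$. This covers $e=0$. Assume the statement for $e$, and let the descents from $\G$ have length at most $e+1$.

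\emph{Cutting the graph.} The graph $G=G(\G)$ is connected. By the theorem of Gomory and Hu \cite{GH61}, there is a tree $\Gamma$ on its vertices such that, for every edge $uv$ of $\Gamma$, the two components of $\Gamma-uv$ form a minimum $u$--$v$ cut of $G$. The edge-connectivity of any two vertices is the least size of a cut on their path in $\Gamma$. Call an edge of $\Gamma$ \emph{light} if its cut has fewer than $c$ edges. The components left by deleting the light edges are the \emph{bags}. The members in a bag $B$ form a set $\Cl_B$ that is a class or is empty. We put $\emptyset^-=\emptyset$.

Each light edge incident with $B$ has one side that does not contain $B$. Call these sides the \emph{wings} of $B$. They partition the vertices outside $B$, and each is left by fewer than $c$ edges of $G$. Each wing $X$ is connected in $G$, being a side of a minimum cut in a connected graph. Let $H_X$ be the union of the nodes in $X$ and of the hulls of the members in $X$. Then $H_X$ is nonempty and connected in $T$. By (S1), each node lies in $H_X$ for at most $c+1$ wings $X$ of $B$. Choose a node $a_X\in H_X$.

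\emph{The layout.} By induction, $\Cl_B^-$ has a $(w_e,e)$-layout $(D_B,\pi_B)$. Note that $\pi_B$ places all nodes of $T$. Extend it to $T[\G]$ by placing each additional token with the node it is attached to. This creates no crossing, and leaves at most $(1+c\iota)w_e$ preimages per vertex.

Form $D$ from the disjoint union of the trees $D_B$. For each light edge between bags $B$ and $B'$, with corresponding wings $X$ of $B$ and $X'$ of $B'$, join $\pi_B(a_X)$ to $\pi_{B'}(a_{X'})$ by an edge of rank $1$. Increase all old ranks by one. If the image in $G$ of a vertex $u$ of $T[\G]$ lies in the bag $B$, put $\pi(u)=\pi_B(u)$.

Give level $1$ to the members of $\Cl_B\setminus\Cl_B^-$, and increase the old levels by one. The $1$-pieces are the trees $D_B$, and the hulls of the members of level $1$ in $D_B$ all contain $r(\Cl_B)$. So (L2) holds at level $1$, and it is inherited at the other levels.

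\emph{The bounds in (L1).} We have already bounded the number of preimages. A vertex of $D_B$ receives at most $(c+1)w_e$ new edges. A new edge is crossed exactly by the edges of the corresponding light cut, so by fewer than $c$ edges.

Finally, let $f$ be an edge of $D_B$. Call a wing $X$ of $B$ \emph{split} if $\pi_B(H_X)$ meets both sides of $f$. In that case $H_X$ contains one of the at most $w_e$ edges of $T$ that cross $f$ under $\pi_B$. So at most $(c+1)w_e$ wings are split. The map $\pi$ sends all nodes and tokens belonging to a wing $X$ to the side of $f$ that contains $\pi_B(a_X)$. If $X$ is not split, $\pi_B$ does the same. Hence an edge that crosses $f$ under $\pi$ either crosses it under $\pi_B$ or leaves a split wing. There are at most $w_e+c(c+1)w_e$ such edges.
\end{proof}

\begin{theorem}[Completeness]
If $\phi$ is satisfiable, the algorithm accepts.
\end{theorem}

\begin{proof}
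Take a model and, by tameness, a $c$-sketch of it with no $c$-corridor. By Lemma~\ref{lem:annot}, the sketch extends to a correct annotation. By Lemmas~\ref{lem:depth} and~\ref{lem:layout}, it has a $(w_d,d)$-layout. An accepting run of $\mathcal A_b$ gives a run of $\mathcal B_b$ on the code of this layout. The conditions $\Theta_j$ follow from (N1) and (N2).
\end{proof}

\subsection{Complexity}

Steps 1 and 2 take exponential time. By Lemma~\ref{lem:empty}, the algorithm runs in nondeterministic exponential time. Since $\Log(\emptyset)\subseteq\Log(\Sig)$, the next lemma completes part 1 of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:hard}
Satisfiability is NEXPTIME-hard for formulas of the form $\theta\wedge(\cnt{U}{a}=\cnt{U}{b})$, where $\theta$ has no counting.
\end{lemma}

\begin{proof}
We reduce from tiling a $2^n\times2^n$ square with a prescribed corner tile, which is NEXPTIME-complete \cite{Pap94}. The formula $\theta$ says that the $\ns$-branch of the root lists the cells row by row, with their coordinates in binary. Each cell carries a tile $t$. Each cell outside the last row also carries a vertically compatible guess $t'$ for the tile in the next row. The corner and horizontal conditions are checked locally.

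An \emph{$a$-gadget of exponent $e$} is a complete binary tree of height $e$ whose $2^e$ leaves are labelled $a$. Its nodes carry their heights in binary, so its shape is checked locally. We define $b$-gadgets in the same way. The $\fc$-successor of the cell in column $i$ and row $j$ has as its successors an $a$-gadget of exponent $[i,j,t]$, if $j>0$, and a $b$-gadget of exponent $[i,j+1,t']$, if $j<2^n-1$. Brackets denote concatenation of binary codes of fixed length. No other node is labelled $a$ or $b$. All this takes a formula of polynomial size.

Both totals are sums of distinct powers of two. They are equal exactly when the two sets of exponents are equal, that is, when all guesses are right.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The empty signature is tame, and an equality amounts to two inequalities. This gives the second statement.

For the first, try every $b$. Only (A1) and (N2) are relevant. A congruence is checked by computing a residue bottom-up. An inequality that is not mixed is checked by a sum truncated at absolute value $|k|+1$. Including these values in the states of $\mathcal A_b$ keeps its size exponential. After a change of sign if necessary, the remaining inequality asks for an accepting run whose total transition weight reaches a given integer.

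This can be decided in time polynomial in the automaton, by a standard argument (compare \cite{Sei94}). Keep only the set $Q$ of states that occur in accepting runs. Compute, for $h\leq|Q|+1$, the greatest weight $M_h(q)$ of a run from $q$ with at most $h$ nodes per branch, or $-\infty$ if there is none. The vector $M_{h+1}$ is determined by $M_h$, and the numbers have polynomially many bits. If $M_{|Q|+1}=M_{|Q|}$, these are the true maxima. Otherwise, for some $q$, take a smallest run from $q$ of weight greater than $M_{|Q|}(q)$. It repeats a state on a branch, and by minimality the context between the repetitions has positive weight. Iterating this context gives accepting runs of unbounded weight.
\end{proof}

\section{Undecidability}\label{sec:undec}

We now consider an arbitrary fixed signature. Sets of slots can be marked by propositions, one for each index. Our reductions use MSO conditions, outer constraints on the sizes of marked sets, and nested constraints on the numbers of marked slots in a view. All of these are available in $\Log(\Sig)$.

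\subsection{Crowds}

A \emph{$k$-crowd} is a set of $k$ sources whose views are pairwise at distance greater than $k$ and have at least $k$ slots common to them all.

\begin{lemma}\label{lem:crowd}
If for every $k$ some tree has a $k$-crowd, then satisfiability of $\Log(\Sig)$ is undecidable.
\end{lemma}

\begin{proof}
Balogh and Bollob\'as \cite{BB05} proved that for each $n$ there is $h$ with the following property. Every $0/1$ matrix with $h$ distinct rows has, up to reordering, an $n\times n$ submatrix whose entry $(i,j)$ is $1$ exactly when $i\bowtie j$, where $\bowtie$ is one of $=$, $\neq$ and $\geq$.

Take $h$ views from a $k$-crowd with $k=n2^h$. Group the slots by which of these views contain them. Any two of the views disagree on some group of at least $n$ slots. Apply the theorem with the views as rows and the groups of at least $n$ slots as columns. We obtain views $V_1,\dots,V_n$ with at least $n$ common slots, and disjoint sets $B_1,\dots,B_n$ of at least $n$ slots each, such that
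\[
B_j\subseteq V_i \ \text{ if } i\bowtie j, \qquad B_j\cap V_i=\emptyset \ \text{ otherwise.}
\]
Views with a common slot have the same scope. Fix a scope $\sigma$ and a relation $\bowtie$ that occur for infinitely many $n$, and write $V(x)$ for $V(x,\sigma)$.

We construct a formula that marks a set $X$ of nodes and sets $A,B$ of slots, and implies $|B|=|X|\cdot|A|$. In all cases it also marks a set $Z$ contained in $V(x)$ for every $x\in X$.

\emph{The cases $=$ and $\neq$.} An MSO condition says that each slot of $B$ belongs to (respectively, is missing from) $V(x)$ for exactly one $x\in X$, its \emph{owner}. It also says that $A$ is the set of slots owned by some element of $X$. At each $x\in X$ we require
\[ |V(x)\cap B|=|V(x)\cap Z|. \]
The right side is $|Z|$. So all elements of $X$ own equally many slots, and $|B|=|X|\cdot|A|$. To realize $|X|=u\geq1$ and $|A|=v\geq1$ when $n$ is large, use $V_1,\dots,V_u$ and $v$ slots from each of $B_1,\dots,B_u$. Take $|Z|=v$ (respectively, $|Z|=(u-1)v$).

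\emph{The case $\geq$.} Mark also a set $X'$ disjoint from $X$ and a set $B'$ disjoint from $B$. An MSO condition says that the sets $V(x)\cap(B\cup B')$, for $x\in X\cup X'$, form a strictly increasing chain ending in $B\cup B'$. The sources alternate along it, starting in $X$ and ending in $X'$. Slots that first appear at a source in $X$ lie in $B$, and the others lie in $B'$. We require
\[
|V(x)\cap B|-|V(x)\cap B'|=
\begin{cases}|V(x)\cap Z| & \text{for } x\in X,\\ 0&\text{for } x\in X'.\end{cases}
\]
Each step of the chain then adds $|Z|$ slots, and we put $A=Z$. To realize $u,v\geq 1$, use $V_1,\dots,V_{2u}$, take $v$ slots from each of $B_1,\dots,B_{2u}$, and let $|Z|=v$.

It is undecidable whether a system of equations of the forms $z=1$, $z=x+y$ and $z=xy$ has a solution in positive integers \cite{Mat93}. Represent each unknown by the size of a marked set. Use a copy of the above formula, with fresh propositions, for each product. Outer constraints express the linear equations and equate $|X|$, $|A|$ and $|B|$ with the appropriate unknowns. A model gives a solution. Conversely, any solution can be marked on one of our trees, for $n$ large enough.
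\end{proof}

When crowds are bounded, sketches exist. The proof uses a sparsity argument in the spirit of Gurski and Wanke \cite{GW00}.

\begin{lemma}\label{lem:sketch}
If no tree has a $k$-crowd, then every tree has a $c$-sketch, for a constant $c\geq2$ computable from $\Sig$ and $k$.
\end{lemma}

\begin{proof}
There is a computable $\tau\geq1$ with the following property: for each node $v$ of each tree, the views of the sources inside $T_v$ have at most $\tau$ different restrictions to the slots outside, and the same holds with inside and outside exchanged. To see this, take a deterministic bottom-up automaton for each relation $y\in\alpha(x)$. If only $x$ is inside, the relation depends on $x$ only through the state reached at $v$. If only $y$ is inside, it depends on $x$ only through the set of states at $v$ that lead to acceptance.

Choose a maximal set $X$ of sources whose views are pairwise at distance greater than $k$. Every view is within distance $k$ of the view of a source in $X$, and no $k$ sources of $X$ have $k$ common slots. Consider the bipartite graph that joins each $s\in X$ to the slots of $V(s)$. Put $e=5\tau k+2\iota$. We claim that every nonempty induced subgraph $W$ has a vertex of degree at most $e$.

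This is clear if $|W|\leq2\tau k$. Otherwise take a lowest node $v$ such that more than $2\tau k$ vertices of $W$ are located in $T_v$. At most $4\tau k+2\iota$ are located there.
\begin{itemize}
\item Suppose more than $\tau k$ of them are sources. Then $k$ of these have the same restriction to the outside, which must have fewer than $k$ slots. Each of them has degree at most $e$.
\item Otherwise more than $\tau k$ of them are slots. Group the sources of $W$ outside $T_v$ by their restriction to the inside. A group of at least $k$ sources sees fewer than $k$ slots there. So some slot of $W$ in $T_v$ is seen by no such group. It has at most $\tau k$ neighbours outside, and degree at most $e$.
\end{itemize}

By the claim, we can delete the vertices one at a time, each having at most $e$ remaining neighbours when deleted. Let $F_s$ consist of the slots of $V(s)$ deleted before $s$. Then $|V(s)\setminus F_s|\leq e$, and each slot lies in $F_s$ for at most $e$ sources $s$. The nonempty sets $F_s$ satisfy (S2) and (S3) with constant $k+e$.

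It remains to prove (S1). If the hull of $F_s$ contains a given edge, then $F_s$ has a slot on the side opposite to $s$. Fix the side of $s$ and one of the at most $\tau$ restrictions to the opposite side. If this restriction has at least $k$ slots, it belongs to fewer than $k$ sources of $X$. Otherwise its slots lie in at most $ke$ sets $F_s$. So at most $2\tau ke$ hulls contain the edge. A hull containing a node either contains one of the at most three incident edges or is that single node. Hence $c=6\tau ke+\iota e$ suffices.
\end{proof}

\subsection{Corridors}

\begin{lemma}\label{lem:corridor}
Suppose there is $c$ such that, for every $k\geq2$, some tree has a $c$-sketch with a $k$-corridor. Then satisfiability of $\Log(\Sig)$ is undecidable.
\end{lemma}

\begin{proof}
We use nondeterministic machines with three integer counters, initially zero. Each step increments a counter, decrements it, or tests that it is zero. Every path to the final state ends by testing all three counters. Existence of an accepting run is undecidable, by simulation of two-counter machines \cite{Min67}. Indeed, to check that a counter is nonnegative after a decrement, move units from it to the third counter until it passes a zero test, and then move them back until the third counter does. At the end, the counters are emptied.

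\emph{The formula.} It marks gates $v_1,\dots,v_n$ down a branch, labelled by the transitions of a path from the initial to the final state. It also marks a family $\G$, with $c$ colours, in which no hull contains two gates. Define \emph{segments}
\[
S_0=T\setminus T_{v_1},\qquad S_t=T_{v_t}\setminus T_{v_{t+1}}\ \ (0<t<n),\qquad S_n=T_{v_n}.
\]
Each tree edge, and each member of $\G$, lies within two consecutive segments.

For each counter, the formula marks a \emph{flow}: each edge of $G(\G)$ is idle or carries one unit in one direction. It requires the following.
\begin{enumerate}
\item The flow is conserved at every member of $\G$.
\item If step $t$ increments (decrements) the counter, exactly one node of $S_t$ has net outflow $1$ (respectively, $-1$). The flow is conserved at all other nodes of $T$.
\item If step $t$ tests the counter, all edges incident with $S_t$ are idle.
\end{enumerate}
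Nodes of $T$ have bounded degree in $G(\G)$, so conditions 2 and 3 are expressible in MSO.

For condition 1, fix a colour $\gamma$. Let $\wt_\gamma(s)\in\{-1,0,1\}$ be the flow from the slot $s$ into the member of colour $\gamma$ that contains it, or $0$ if there is none. For $\sigma\in\Sig$ and $|e|\leq c$, nested constraints define a proposition that holds at $x$ exactly when $\wt_\gamma(V(x,\sigma))=e$. With these propositions, MSO can say that every member $F$ of colour $\gamma$ has a view $V$ within distance $c$ such that
\[
\wt_\gamma(V)=\wt_\gamma(V\setminus F)-\wt_\gamma(F\setminus V).
\]
This implies $\wt_\gamma(F)=0$, and under (S3) it is equivalent to it.

\emph{From a model to a run.} Suppose step $t$ tests a counter. Take the nodes of $S_0,\dots,S_{t-1}$ and all members with a slot among them. Every edge leaving this set is incident with $S_t$, hence idle. So the net outflows in the set sum to zero, and the counter was incremented as often as it was decremented before step $t$. All tests succeed.

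\emph{From a run to a model.} For an accepting run of length $n$, take an $n$-corridor in a $c$-sketch. Its paths can be taken simple. Along each of them, the segment numbers of successive nodes differ by at most one. So for $i<j$, each path has a subpath from $S_i$ to $S_j$ whose nodes stay in $S_i\cup\dots\cup S_j$.

Fix a counter. Pair each increment with a decrement so that no test of this counter lies between them. This is possible because the counter is zero initially and at each test, and is tested at the end. Give each pair its own path, and send one unit along the subpath between the two segments, from the increment to the decrement. The paths are edge-disjoint, so this defines a flow. It satisfies the three conditions.
\end{proof}

\subsection{Deciding Tameness}

We use the following form of the boundedness theorem of Colcombet and L\"oding \cite{CL10}. Consider an MSO formula with additional atoms $|Y|\geq k$, which occur only positively and share one parameter $k$. It is decidable whether, for every $k$, the formula holds in some finite tree.

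\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
The hypothesis of Lemma~\ref{lem:crowd} has this form. So does that of Lemma~\ref{lem:corridor} for a given $c$. Indeed, by Menger's theorem, the existence of the paths means that every vertex set of $G(\G)$ that contains the nodes outside the subtree of the first gate, and avoids the subtree of the last gate, is left by at least $k$ edges. Sets of sources, slots or edges are coded by boundedly many sets of nodes. Measuring the union of those sets changes sizes by a bounded factor, which does not affect the question.

First test the hypothesis of Lemma~\ref{lem:crowd}. If it holds, $\Log(\Sig)$ is undecidable. Otherwise find $k$ such that no tree has a $k$-crowd, by successive MSO satisfiability tests. Compute $c$ from Lemma~\ref{lem:sketch}, and test the hypothesis of Lemma~\ref{lem:corridor} for this $c$. If it holds, $\Log(\Sig)$ is again undecidable. In both cases $\Sig$ is not tame, by part 1 of the theorem.

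In the remaining case, every tree has a $c$-sketch, and for some $k'$ no $c$-sketch has a $k'$-corridor. Then $\Sig$ is tame with constant $\max(c,k')$. This procedure decides tameness, and it also proves part 2.
\end{proof}

\section{Application to XML Trees}\label{sec:xml}

\subsection{XPath Expressions}

Consider XPath expressions built from axes, name tests, composition and Boolean qualifiers. Allow qualifiers to contain linear comparisons between numbers $\mathrm{count}(\alpha[q])$, where the $q$ are again qualifiers and the trails $\alpha$ of each comparison belong to one scope of $\Sig$.

\begin{corollary}
For fixed tame $\Sig$, emptiness and containment of these expressions, relative to a tree automaton, are in coNEXPTIME.
\end{corollary}

\begin{proof}
The usual translation of axes into fixpoints gives a formula $\langle P\rangle p\in\Log(\Sig)$ of linear size, stating that $P$ reaches a $p$-node. For fresh $p$, the expression $P$ is empty exactly when $\langle P\rangle p$ is unsatisfiable, and it is contained in $Q$ exactly when $\langle P\rangle p\wedge\neg\langle Q\rangle p$ is unsatisfiable. A further conjunct describes a run of the automaton.
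\end{proof}

The criterion also explains the negative cases. Each of the axes descendant, ancestor, following, preceding, following-sibling and preceding-sibling has arbitrarily large crowds, on a long vertical path or a long list of siblings. So does the scope $\{\mathrm{child},U\}$.

The trail child/child illustrates corridors. Take a long sequence $x_0,x_1,\dots$, each a child of the previous one. Give $x_i$ further children $y_{i,1},\dots,y_{i,k}$, and give each $y_{i,l}$ one child $y'_{i,l}$. The nonempty views $V_i$ of the nodes $x_i$ form a $2$-sketch. The $k$ paths $y_{0,l},y'_{0,l},V_0,y_{1,l},y'_{1,l},V_1,\dots$ give a corridor with gates $x_2,x_4,\dots,x_{2k}$.

\subsection{Regular Tree Languages with Cardinality Constraints}

The following sufficient condition is often easy to check.

\begin{proposition}\label{prop:short}
Suppose there is $h\geq2$ such that, in every tree, the intersection graph of the hulls of the distinct nonempty views has no path on $h$ vertices. Then $\Sig$ is tame.
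\end{proposition}

\begin{proof}
The hulls through a node form a clique, so the nonempty views form an $h$-sketch. In a corridor, each tree edge between the first and last gates lies in a hull of $\G$. Otherwise it would be a bridge used by all the paths. So the intersection graph of $\G$ has a path from a hull containing the first gate to one containing the last. The hulls on this path have a connected union, and hence cover all gates. Each covers at most one, so there are fewer than $h$ gates.
\end{proof}

Let $s_1,\dots,s_r$ be names of structural units, such as parts, chapters and sections. Put $\theta_j=s_1\vee\dots\vee s_j$ and
\[
\mathrm{in}_j=\theta_j?,\fc,\bigl(\ns\,|\,((\neg\theta_j)?,\fc)\bigr)^\star .
\]
From a $\theta_j$-node $x$, this trail reaches the descendants whose nearest proper $\theta_j$-ancestor in the document is $x$. Units may be nested in any order and to any depth.

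\begin{corollary}
For fixed $r$, the signature whose scopes are the singletons $\{U\}$, $\{\mathrm{in}_1\},\dots,\{\mathrm{in}_r\}$ and $\{\mathrm{child}\}$ is tame.
\end{corollary}

\begin{proof}
Each nonempty view occupies a connected set of nodes. Distinct views of one scope have disjoint hulls. If hulls of two scopes meet, the one listed earlier contains the other. A path in the intersection graph therefore has only one vertex from the earliest scope it uses. By induction on the number of scopes, it has fewer than $2^{r+2}$ vertices.
\end{proof}

This covers the example of the introduction, in conjunction with any regular schema.

Tameness is more general than the condition of Proposition~\ref{prop:short}. Let $x_0,x_1,\dots$ be the $\ns$-branch of the root. Take one scope, active only at the nodes $x_{2i}$, whose two trails reach the children of $x_{2i}$ and those of $x_{2i+3}$. The hulls form arbitrarily long chains. Still, the nonempty views form a $2$-sketch with no $4$-corridor. By the bridge argument above, the first three gates of such a corridor would lie among the $x_i$. At most two members have slots on both sides of the edge above the second gate. Cutting that edge, and the edge above the second list of children of each such member, separates the ends of the corridor with at most three edges.

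\section{Related Work}\label{sec:related}

\paragraph{Counting over graphs}
Over graphs, the $\mu$-calculus with converse, nominals and graded modalities is undecidable, while dropping any one of these features gives an EXPTIME-complete logic \cite{BLMV08}. Combinations of global and local Presburger quantifiers in two-variable logic are studied in \cite{BLPT26}. Our arguments depend on the models being trees.

\paragraph{Counting over trees}
The logic we extend is that of \cite{BGLS10}. From that paper we take trails, and the use of a nominal to turn counting along a path into global counting. B\'arcenas and Lavalle \cite{BL14} give an exponential-time procedure for a tree logic with global counts compared with binary constants. Both logics define only regular languages. Theorem~\ref{thm:exp} keeps the complexity class of \cite{BGLS10} for a logic that defines nonregular languages. Its exponent is polynomial; we do not claim the linear exponent stated there.

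Presburger constraints on children were developed in \cite{SSM03,SSMH04,DZLM04,DL06}. Some of these logics allow fixpoint variables inside counts, which ours does not. Klaedtke and Rue\ss{} \cite{KR03} treat global cardinality constraints by means of Parikh automata. Herrmann, Peth and Rudolph \cite{HPR24} extend this approach to a richer logic and to infinite trees. Decidability of $\Log(\emptyset)$, without our complexity bounds, follows from this line of work. These papers fix particular forms of counting, whereas Theorem~\ref{thm:main} classifies all finite signatures of regular trails.

Undecidability is known for particular kinds of comparison \cite{KR03,DL06,HPR24}, and we claim no novelty for the individual negative examples of Section~\ref{sec:xml}. Multiplying by forcing many sets to have the same size is used in \cite{HPR24}. Lemma~\ref{lem:crowd} extracts this construction from an arbitrary signature with large crowds.

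Haase and Zetzsche \cite{HZ19} relate Presburger arithmetic with stars to integer counter systems with nested zero tests. Lemma~\ref{lem:empty} applies their result to nested pieces of trees. Decomposing a graph along the small cuts of a Gomory--Hu tree is a known method in the study of graph immersions \cite{DMMS13}. Here we iterate it, and use the absence of corridors to bound the number of rounds.

\section{Conclusion}\label{sec:conclusion}

We extended the tree logic with graded paths by comparisons between counts of closed formulas. For each fixed signature governing the nested comparisons, satisfiability over finite trees is NEXPTIME-complete or undecidable, and one can compute which. Crowds and corridors are the only causes of undecidability. The decidable cases include comparisons within hierarchies of document regions, freely nested with comparisons over children and over the whole tree.

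We have not determined the complexity of testing tameness, nor that of satisfiability when a tame signature is part of the input. Allowing fixpoint variables to occur inside comparisons is another question left open.

\end{document}
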